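# DEGENERATE SINGULARITIES AND A SHORT PROOF OF FOURTH-CUMULANT IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When does a fourth cumulant determine an overcomplete dictionary? The identifiability theorem of *Support-Conditioned Recovery and Identifiability in Neural Feature Superposition* gives two regimes: a Kruskal condition, and generic parameters with $K<\frac1d\binom{d+3}{4}$ and $(d,K)\ne(4,8)$. The known proof of the generic clause passes through the Alexander–Hirschowitz theorem, a second degeneration argument for singularities, and the theory of contact loci. We prove both clauses in full without these results. The proof tracks the dimension of the set of forms that are singular at $K$ general points and have a degenerate Hessian at the first. One recursive inequality for this number controls interpolation and singularities together, and also settles the small dimensions. Only linear algebra, the constant rank theorem, and basic dimension theory are used. No case needs a computer.

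## 1 INTRODUCTION

The hard part of identifying features from a fourth cumulant is reaching the parameter-counting threshold. A matrix flattening handles on the order of $d^2$ features in dimension $d$, but generic uniqueness persists up to about $d^3/24$. Theorem 3.9 of Anonymous (n.d.), which we take as that paper's main theorem, asserts this whole range. Its proof invokes Chiantini et al. (2017), who in turn obtain the quartic case from earlier work.

That earlier work has three stages. One computes the dimension of the space of quartics singular at $K$ general points. One then degenerates the points again to show that the singularities are ordinary nodes. Finally, the theory of contact loci turns nodes into uniqueness.

We merge the first two stages by counting the forms that *fail* to have a node. If these form a set of smaller dimension than the parameter count predicts for the whole space, a nodal form exists. Differentiating that form then shows that the parameter count is exact.

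The simplification has three parts. First, a single inequality bounds the degenerate forms. Its proof is one substitution, and it assumes no independence of conditions, so it passes through the exceptional low-dimensional cases. Second, an exchange argument supplies all the information needed about cubics, with no initial cases to compute. Third, uniqueness follows from nodes by rescaling one summand.

**Appendix map.** Section 3 states the theorem and the five steps of its proof. Section A lists the textbook facts used, section B proves the three lemmas, and section C proves the two propositions and the theorem.

## 2 RELATED WORK

**Interpolation at double points.** The dimension of the space of forms singular at general points was determined by Alexander and Hirschowitz (1992a; 1992b; 1995), who settled quartics before completing cubics. Chandler (2001) shortened their differential Horace method in degrees at least four by a reduction to curvilinear schemes. Brambilla and Ottaviani (2008) give a full account, treating cubics by nested inductions with computer-checked initial cases. Postinghel (2010) degenerates the ambient space, and her quartic step assumes the cubic theorem. These results concern dimension and do not give uniqueness. The placement of points on, near, and away from a hyperplane in our Lemma 3.4 is that of Alexander and Hirschowitz. We apply it to a nonlinear set of forms, and take the limit in explicit equations.

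**Nodes and generic identifiability.** The closest work is Mella (2006), together with Ballico (2005). They establish nodality using the Alexander–Hirschowitz theorem as an input. From Mella we take the idea of obtaining a node from a hyperplane times a nodal form of lower degree, and the parity observation in section C.1. Lemma 3.2 is an infinitesimal form of Terracini's second lemma (see Brambilla and Ottaviani, 2008, Lemma 2.3). The principle that nodes imply uniqueness is due to Chiantini and Ciliberto (2002; 2006). We prove both directly. Massarenti and Mella (2022) derive uniqueness for $K$ terms from independence at $K+1$ double points, which leaves out top ranks such as $(d,K)=(8,41)$.

**Exchange and flattening arguments.** The exchange argument in Lemma 3.5 is due to Ådlandsvik (1988), in the group-invariant form of Taveira Blomenhofer and Casarotti (2023). Abo et al. (2024) combine it with the Horace method for Segre–Veronese varieties. We exclude its equality case for cubics, which makes its range just large enough. The deterministic clause follows from Kruskal (1977) and Sidiropoulos and Bro (2000). We prove it by the standard flattening used in De Lathauwer et al. (2007), and claim no novelty for that part.

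## 3 DEGENERATE FORMS AND FEATURE IDENTIFIABILITY

### 3.1 Model and Main Theorem

Let $W=[w_1|\cdots|w_K]\in\mathbb R^{d\times K}$ have unit columns, and let $h=W\phi+\xi$. The coordinates of $\phi$ are independent with nonzero fourth cumulants $\lambda_k$, and $\xi$ is independent Gaussian noise. Cumulants add over independent summands and a Gaussian has zero fourth cumulant. The fourth cumulant of $h$ is therefore

$$\mathcal T=\sum_{k=1}^K\lambda_kw_k^{\otimes4}.\tag{1}$$

Call (1) *unique* if every expression $\mathcal T=\sum_{j=1}^{K'}\mu_jv_j^{\otimes4}$ with $K'\le K$, real weights, and real unit vectors has $K'=K$ and, after reordering, $\mu_k=\lambda_k$ and $v_k=\pm w_k$. Write $\operatorname{krank}(W)$ for the largest $\kappa\le K$ such that any $\kappa$ columns are independent.

**Theorem 3.1** (Fourth-cumulant identifiability). *Let all $\lambda_k$ be nonzero.*

*(i) If $4\operatorname{krank}(W)\ge2K+3$, then (1) is unique.*

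*(ii) If $K<\frac1d\binom{d+3}{4}$ and $(d,K)\ne(4,8)$, then (1) is unique for all $(\lambda,W)$ outside an algebraic subset of measure zero in $\mathbb R^K\times(\mathbb S^{d-1})^K$.*

### 3.2 Nodes and the Degenerate Cone

Let $S_t$ be the space of complex forms of degree $t$ in $d$ variables. A form $F$ is *singular* at $p$ if $\nabla F(p)=0$. Euler's identity then gives $F(p)=0$ and $\nabla^2F(p)\,p=0$. A singular point $p\ne0$ is a *node* if the Hessian has the largest possible rank, $d-1$.

For $P=(p_1,\dots,p_K)\in(\mathbb C^d)^K$, define

$$L_t(P)=\{F\in S_t:\nabla F(p_i)=0\text{ for all }i\},$$

$$B_t(P)=\{F\in L_t(P):\operatorname{rank}\nabla^2F(p_1)\le d-2\}.$$

The first is a vector space, and the second is an algebraic cone inside it. Put

$$f_t(d,K)=\min_P\dim L_t(P),\qquad b_t(d,K)=\min_P\dim B_t(P),\qquad e_t(d,K)=\binom{d+t-1}{t}-dK.$$

Both minima are attained for general $P$. Clearly $f_t\ge b_t$ and $f_t\ge e_t$.

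**Lemma 3.2** (One node gives independence). *Let $t\ge2$ and $K\ge1$. If $b_t(d,K)<f_t(d,K)$, then for general $P$ the gradient map $S_t\to(\mathbb C^d)^K$, $F\mapsto(\nabla F(p_i))_i$, is onto, and some $F\in L_t(P)$ has a node at every $p_i$. Consequently, in all cases,*

$$f_t(d,K)=\max\{b_t(d,K),\,e_t(d,K)\}.\tag{2}$$

The same strict inequality gives uniqueness over $\mathbb C$. Write $\Phi(P)=\sum_ip_i^{\otimes4}$.

**Proposition 3.3** (Nodes give uniqueness). *Suppose $b_4(d,K)<f_4(d,K)$. There is a polynomial $\Pi$ on $\operatorname{Sym}^4(\mathbb C^d)$, with $\Pi\circ\Phi\not\equiv0$, having the following property. If two $K$-tuples satisfy $\Phi(P)=\Phi(Q)$ and $\Pi(\Phi(P))\ne0$, then the tensors $q_j^{\otimes4}$ are a permutation of the $p_i^{\otimes4}$.*

### 3.3 The Recursion

It remains to bound $b_4$. The next inequality lowers the number of variables in one term and the degree in the other.

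**Lemma 3.4** (Recursion for degenerate forms). *Let $t,d\ge3$, $n\ge0$, and $0\le a<\min\{d,m\}$. Suppose $f_{t-2}(d,m-a)=0$, and put $f=f_t(d-1,n)$. Then*

$$b_t(d,n+m)\le\max\{\,f+b_{t-1}(d,m)-n,\ \ f-a,\ \ 0\,\}.\tag{3}$$

The vanishing hypothesis always holds for $t=3$. For $t=4$ it holds when $m-a\ge d$, since a quadratic form singular at a basis is zero. The first term in (3) mirrors Pascal's rule,

$$e_t(d,n+m)=e_t(d-1,n)+e_{t-1}(d,m)-n.\tag{4}$$

This lets the strict inequality $b<e$ pass from quadrics to cubics, and from cubics to quartics.

**Lemma 3.5** (Cubics).

*(a) If $d\ge2$ and $0\le m\le(d^2+11)/6$, then $f_3(d,m)=e_3(d,m)$.*

*(b) If $d\ge3$ and $1\le m\le(d^2-2d+18)/6$, then $b_3(d,m)\le e_3(d,m)-1$.*

**Proposition 3.6** (Quartics). *If $d\ge4$, $1\le K<\frac1d\binom{d+3}{4}$, and $(d,K)\neq(4,8)$, then $b_4(d,K)<f_4(d,K)$.*

Propositions 3.3 and 3.6 give Theorem 3.1(ii) for $d\ge4$. For $d\le3$, part (i) already reaches the threshold.

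### 3.4 Scope

The argument covers every pair $(d,K)$ in the original theorem, with no coherence or distinct-weight assumption. The results of Alexander–Hirschowitz and Chiantini et al. also treat other tensor orders, which we do not reprove. Table 1 compares only the steps used for order four.

Table 1: **Ingredients of the generic clause.** The middle column follows Brambilla and Ottaviani (2008) and Mella (2006).

| Step | Established route | This proof |
|---|---|---|
| Cubic input | Nested inductions with computer checks | Exchange argument |
| Points approaching a hyperplane | Limits of curvilinear schemes | The substitution $F=\varepsilon^2G+xC$ |
| Small dimensions | Separate verification | Instances of (3) |
| Existence of nodes | A second degeneration and contact-locus theory | The same inequality (3) |
| Uniqueness | Contact-locus theory | Rescaling one summand |

## 4 CONCLUSION

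For quartics, independence of the interpolation conditions and existence of nodes are easier to prove together than in sequence. The dimension of the degenerate cone carries both, and one recursion bounds it throughout the range of the identifiability theorem.

## REPRODUCIBILITY STATEMENT

Sections A to C contain the complete proofs. The only numerical work is Table C.1 and three quadratic inequalities, all of which can be checked by hand.

## AI USE STATEMENT

An AI system produced the arguments and the text. They have not been checked by a proof assistant.

## REFERENCES

H. Abo, M. C. Brambilla, F. Galuppi, and A. Oneto. Non-defectivity of Segre–Veronese varieties. arXiv:2406.20057, 2024.

B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.*, 392:16–26, 1988.

J. Alexander and A. Hirschowitz. Un lemme d'Horace différentiel: application aux singularités hyperquartiques de $\mathbf P^5$. *J. Algebraic Geom.*, 1:411–426, 1992a.

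J. Alexander and A. Hirschowitz. La méthode d'Horace éclatée: application à l'interpolation en degré quatre. *Invent. Math.*, 107:585–602, 1992b.

J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 4:201–222, 1995.

Anonymous. Support-conditioned recovery and identifiability in neural feature superposition. Manuscript under review, n.d.

E. Ballico. On the weak non-defectivity of Veronese embeddings of projective spaces. *Cent. Eur. J. Math.*, 3:183–187, 2005.

M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *J. Pure Appl. Algebra*, 212:1229–1251, 2008.

K. A. Chandler. A brief proof of a maximal rank theorem for generic double points in projective space. *Trans. Amer. Math. Soc.*, 353:1907–1920, 2001.

L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 354:151–178, 2002.

L. Chiantini and C. Ciliberto. On the concept of $k$-secant order of a variety. *J. London Math. Soc.*, 73:436–454, 2006.

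L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. Amer. Math. Soc.*, 369:4021–4042, 2017.

L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.*, 55:2965–2973, 2007.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 18:95–138, 1977.

A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524, 2022.

M. Mella. Singularities of linear systems and the Waring problem. *Trans. Amer. Math. Soc.*, 358:5523–5538, 2006.

E. Postinghel. A new proof of the Alexander–Hirschowitz interpolation theorem. arXiv:1003.0323, 2010.

I. R. Shafarevich. *Basic Algebraic Geometry 1*. Springer, third edition, 2013.

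N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of $N$-way arrays. *J. Chemometrics*, 14:229–239, 2000.

A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

## A NOTATION AND KEY RELATIONS

A *cone* is the zero set of homogeneous polynomials of positive degree in a complex vector space. Dimensions are affine, so the only cone of dimension zero is $\{0\}$. A property holds for *general* parameters if it holds on a nonempty Zariski-open set. Finitely many such properties hold simultaneously. The dot product is bilinear.

We use three facts about cones. The first two are textbook dimension theory (Shafarevich, 2013, Chapter 1).

**(F1)** If the equations of a cone depend polynomially on parameters, then the parameters for which its dimension is at most a given number form a Zariski-open set.

**(F2)** One homogeneous linear equation lowers the dimension of a cone by at most one.

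**(F3)** Let $Y$ be a cone of forms, no nonzero member of which vanishes identically on a linear space $H$. The members vanishing at $n$ general points of $H$ form a cone of dimension at most $\max\{\dim Y-n,0\}$.

For (F3), pick a nonzero member in each irreducible component of $Y\ne\{0\}$, and a point of $H$ at which none of them vanishes. Vanishing at that point lowers the dimension of every component. Repeat, and apply (F1).

We also use that polynomial maps do not increase dimension, that the singular locus of a variety is a proper closed subset, and that the singular set of a squarefree form on $\mathbb C^d$ has dimension at most $d-2$.

## B AUXILIARY GEOMETRIC LEMMAS

### B.1 Proof of Lemma 3.2

*Proof.* Take $P$ general in every ordering. Since $b_t<f_t$, for each $i$ the forms without a node at $p_i$ are a proper closed subset of the vector space $L_t(P)$. Hence some $F\in L_t(P)$ has a node at every $p_i$.

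The spaces $L_t$ have constant dimension near $P$. So for any $u\in\mathbb C^d$, the form $F$ extends to a holomorphic family $F_\varepsilon\in L_t(p_1+\varepsilon u,p_2,\dots,p_K)$. Its derivative $\dot F$ at $\varepsilon=0$ satisfies

$$\dot F\in L_t(p_2,\dots,p_K),\qquad\nabla\dot F(p_1)=-\nabla^2F(p_1)\,u.$$

The Hessian is symmetric with kernel $\mathbb Cp_1$, so these gradients fill the hyperplane $\{z:z\cdot p_1=0\}$. The space $L_t(p_2,\dots,p_K)$ is nonzero and $p_1$ is general, so it also contains a form $G$ with $p_1\cdot\nabla G(p_1)=tG(p_1)\ne0$.

We can therefore prescribe any gradient at $p_1$ while keeping the other gradients zero. By symmetry the gradient map is onto, and $f_t=e_t$. Since $f_t\ge\max\{b_t,e_t\}$ always, (2) follows. □

### B.2 Proof of Lemma 3.4

*Proof.* Replacing $a$ by $\min\{a,f\}$ preserves the hypotheses and the bound, so assume $a\le f$. Use coordinates $(x,y)\in\mathbb C\times\mathbb C^{d-1}$ and let $H=\{x=0\}$. Choose general tuples

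$$P=(p_1,\dots,p_{m-a})\ \text{in }\mathbb C^d\setminus H,\qquad (q_1,\dots,q_a)\ \text{and}\ V=(v_1,\dots,v_n)\ \text{in }\mathbb C^{d-1}.$$

Each dimension requirement below is open in all the points jointly, by (F1), so the order of the choices does not matter. At a point off $H$, a form $xC$ is singular exactly when $C$ is, and then $\nabla^2(xC)=x\nabla^2C$ at that point.

*Forms on the hyperplane.* The space $L_t(V)$ of forms in $y$ has dimension $f\ge a$. By (F3), it has an $a$-dimensional subspace $A$ on which $G\mapsto(G(q_i))_{i\le a}$ is injective.

*Forms of degree $t-1$.* Consider the cone

$$Y=\{C\in B_{t-1}(P):\nabla_yC(0,q_i)=0\text{ for all }i\}.$$

Adding the $a$ equations $\partial_xC(0,q_i)=0$ gives $B_{t-1}(P,(0,q_1),\dots,(0,q_a))$. This has the general dimension $b_{t-1}(d,m)$, because any $a<d$ vectors can be moved into $H$ by a linear change of coordinates. By (F2), $\dim Y\le b_{t-1}(d,m)+a$.

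No nonzero member of $Y$ is divisible by $x$, since the quotient would lie in $L_{t-2}(P)=0$. By (F3), the cone $Y'=\{C\in Y:C(0,v_j)=0\text{ for all }j\}$ satisfies

$$\dim Y'\le\max\{b_{t-1}(d,m)+a-n,\ 0\}.\tag{B.1}$$

*The substitution.* For $\varepsilon\ne0$, let $P_\varepsilon$ be the $(n+m)$-tuple consisting of $P$, the points $(\varepsilon,q_i)$, and the points $(0,v_j)$. Every $F\in B_t(P_\varepsilon)$ restricts on $H$ to a member of $L_t(V)$. Requiring this restriction to lie in $A$ imposes $f-a$ linear equations. Each remaining $F$ can be written uniquely as

$$F=\varepsilon^2G(y)+xC(x,y),\qquad G\in A,\quad C\in S_{t-1},$$

and the pair $(G,C)$ satisfies

$$\begin{aligned}
\varepsilon^2G+xC&\in B_t(P),& C(0,v_j)&=0,\\
\varepsilon\nabla G(q_i)+\nabla_yC(\varepsilon,q_i)&=0,&\qquad G(q_i)&=\partial_xC(\varepsilon,q_i).
\end{aligned}\tag{B.2}$$

The second condition is $\partial_xF=0$ at $(0,v_j)$. The last two are $\varepsilon^{-1}\nabla_yF=0$ and $\varepsilon^{-2}(F-x\,\partial_xF)=0$ at $(\varepsilon,q_i)$.

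The system (B.2) defines a cone in $A\times S_{t-1}$ whose equations are polynomial in $\varepsilon$. At $\varepsilon=0$, the first three conditions say that $C\in Y'$, and the fourth determines $G$ from $C$. By (F1), the cone has dimension at most $\dim Y'$ for general $\varepsilon$. For such an $\varepsilon\neq0$, (F2) gives

$$b_t(d,n+m)\le\dim B_t(P_\varepsilon)\le f-a+\dim Y'.$$

Substituting (B.1) proves (3). □

### B.3 Proof of Lemma 3.5

*Proof.* **Part (a).** Let $\delta_k=f_3(d,k)-f_3(d,k+1)\le d$. By (F3), $\delta_k>0$ as long as $f_3(d,k)>0$. We first show that

$$0<\delta_k<d\quad\Longrightarrow\quad\delta_{k+1}<\delta_k.\tag{B.3}$$

By a change of coordinates, the point being added may be taken to be a fixed $p\neq0$. Put

$$E(P)=\{u\in\mathbb C^d:u\cdot\nabla C(p)=0\text{ for all }C\in L_3(P)\}.$$

For a general $k$-tuple this space has dimension $d-\delta_k$. It grows when points are added to $P$, so $\delta_{k+1}\le\delta_k$.

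Suppose equality holds. Adding a general point to $P$ and then deleting an old one leaves $E(P)$ unchanged. After $k$ such exchanges, we see that $E(P)$ is one fixed space $E$ for general $P$. Hence $E$ is invariant under every invertible linear map fixing $p$. If $\delta_k<d$, then $E\ne0$, and invariance forces $p\in E$. By Euler's identity, all of $L_3(P)$ then vanishes at the general added point. Thus $L_3(P)=0$ and $\delta_k=0$, which proves (B.3).

Now suppose (a) fails, and let $k\le m-1$ be the first index with $\delta_k<d$. The bound on $m$ is equivalent to $e_3(d,m-1)\ge\binom d2$, so

$$\binom d2\le e_3(d,k)=f_3(d,k)=\sum_{j\ge k}\delta_j\le(d-1)+\dots+2+1=\binom d2.$$

Equality holds throughout. This is impossible for $d=2$, where $e_3(2,k)$ is even. For $d\ge3$, the last two nonzero decrements are $2$ and $1$. Thus $f_3(d,j)=3$ and $f_3(d,j+1)=1$ for some $j$.

Take a general $j$-tuple $P$ and a general point $p$. A basis of $L_3(P)$ defines a map $\psi:\mathbb C^d\to\mathbb C^3$ of rank two near $p$. By the constant rank theorem, $\psi$ is locally a submersion onto a surface, so the image of $d\psi$ is constant along the local fibre through $p$. The cubic $C$ spanning $L_3(P,p)$ is a linear combination of the components of $\psi$, and is therefore singular along that fibre.

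The fibre has dimension $d-2$, and $p$ is not tangent to it because $d\psi_p(p)=3\psi(p)\ne0$. Rescaling the fibre shows that $C$ is singular on a set of dimension $d-1$. Hence $C=\ell^2\ell'$ for linear forms $\ell,\ell'$, and its singular set is $\{\ell=0\}$. But then $\ell^2S_1\subseteq L_3(P,p)$, contradicting $\dim L_3(P,p)=1$.

**Part (b).** The quadratic forms singular at one nonzero point are the quadratic forms in $d-1$ variables. Some are nondegenerate, so $b_2(d,1)\le\binom d2-1=e_2(d,1)-1$.

The hypothesis gives $m-1\le((d-1)^2+11)/6$. By part (a), $f:=f_3(d-1,m-1)$ equals $e_3(d-1,m-1)$. Since $m$ is an integer and $d\ge3$, the hypothesis also gives $m\le\binom d2$. Apply (3) to the splitting $(m-1)+1$ with $a=0$, and then use (4):

$$b_3(d,m)\le\max\left\{f+\binom d2-m,\ f\right\}=f+\binom d2-m=e_3(d,m)-1.\qquad\square$$

## C IDENTIFIABILITY PROOFS

### C.1 Proof of Proposition 3.6

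*Proof.* Put $r_d=\frac1d\binom{d+3}4=(d+1)(d+2)(d+3)/24$, and let $k_d$ be the largest integer strictly below $r_d$. The inequality $b_4<f_4$ says that, for general $P$, some member of $L_4(P)$ has a node at $p_1$. This property survives deleting points other than $p_1$. It therefore suffices to prove $b_4<e_4$ at $(4,7)$, at $(5,13)$, and at $(d,k_d)$ for $d\ge6$.

*Small dimensions.* Counting double roots of binary quartics gives $f_4(2,n)=5-2n$ for $n\le2$. Each row of Table C.1 applies (3) with $m-a\ge d$. The bound on $b_3$ comes from Lemma 3.5(b). For $d\ge4$, the bound on $f_4(d-1,n)$ comes from an earlier row through (2).

Table C.1: **The recursion in dimensions three to six.** Bold entries are the required strict inequalities.

| $d$ | $K=n+m$ | $a$ | $f_4(d-1,n)\le$ | $b_3(d,m)\le$ | $b_4(d,K)\le$ | $e_4(d,K)$ |
|---|---|---|---|---|---|---|
| 3 | 3 = 0 + 3 | 0 | 5 | 0 | 5 | 6 |
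| 3 | 4 = 1 + 3 | 0 | 3 | 0 | 3 | 3 |
| 3 | 5 = 2 + 3 | 0 | 1 | 0 | 1 | 0 |
| 4 | 7 = 3 + 4 | 0 | 6 | 3 | **6** | **7** |
| 4 | 8 = 4 + 4 | 0 | 3 | 3 | 3 | 3 |
| 4 | 9 = 5 + 4 | 0 | 1 | 3 | 1 | −1 |
| 5 | 13 = 8 + 5 | 0 | 3 | 9 | **4** | **5** |
| 5 | 14 = 9 + 5 | 0 | 1 | 9 | 1 | 0 |
| 6 | 20 = 13 + 7 | 0 | 5 | 13 | **5** | **6** |
| 6 | 21 = 14 + 7 | 1 | 1 | 13 | 0 | 0 |

*Induction.* We prove for $d\ge6$ that

$$b_4(d,k_d)<e_4(d,k_d)\qquad\text{and}\qquad b_4(d,k_d+1)=0.\tag{C.1}$$

The last two rows of the table give $d=6$. For $d\ge7$, set

$$n=\lfloor r_{d-1}\rfloor,\qquad\theta=r_{d-1}-n,\qquad a=(d-1)\theta,\qquad m=k_d-n.$$

Since $n$ is $k_{d-1}$ or $k_{d-1}+1$, the induction hypothesis and (2) give $f_4(d-1,n)=e_4(d-1,n)=a$. In particular, $a$ is an integer with $0\le a<d$.

The number $4r_d$ is always an integer, and $r_d$ is an integer for odd $d$. For even $d$ we therefore have $\theta=0$ and $r_d-1\le k_d\le r_d-\frac14$. For odd $d$ we have $\theta\le\frac34$ and $k_d=r_d-1$. Since $r_d-r_{d-1}=(d+1)(d+2)/8$, both cases give

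$$\frac{(d+1)(d+2)}8-1+\theta\ \le\ m\ \le\ \frac{d(d+3)}8.$$

The lower bound yields

$$m-a-d\ \ge\ \frac{(d-6)(d+1)}8-(d-2)\theta\ \ge\ 0.$$

Indeed, $\theta=0$ for $d=7,8,10$, and $\theta=\frac14$ for $d=9$. For $d\ge11$ the middle expression is at least $(d^2-11d+6)/8>0$. So Lemma 3.4 applies with both $m$ and $m+1$.

The upper bound yields

$$\frac{d^2-2d+18}6-m\ge\frac{(d-8)(d-9)}{24}\ge0,\qquad\frac{d^2+11}6-(m+1)\ge\frac{(d-4)(d-5)}{24}\ge0.$$

By Lemma 3.5, $b_3(d,m)\le e_3(d,m)-1$ and $b_3(d,m+1)\le f_3(d,m+1)=e_3(d,m+1)$. Now (3) and (4), with $f=a$, give

$$b_4(d,k_d)\le\max\{e_4(d,k_d)-1,\,0\},\qquad b_4(d,k_d+1)\le\max\{e_4(d,k_d+1),\,0\}.$$

Since $e_4(d,k_d)>0\ge e_4(d,k_d+1)$, this proves (C.1). □

### C.2 Proof of Proposition 3.3

*Proof.* Pair quartic forms with symmetric tensors by $\langle F,p^{\otimes4}\rangle=F(p)$. The transpose of $d\Phi_P$ is then the gradient map, and $L_4(P)$ is the annihilator of the image of $d\Phi_P$.

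Let $U$ be a nonempty Zariski-open set of tuples on which the conclusions of Lemma 3.2 hold. The differential $d\Phi$ is injective on $U$, so the closure $\Sigma$ of the image of $\Phi$ is an irreducible variety of dimension $dK$. The singular locus of $\Sigma$ and the closure of $\Phi(U^c)$ have smaller dimension. Choose $\Pi$ vanishing on both, but not on all of $\Sigma$.

Suppose $T=\Phi(P)=\Phi(Q)$ and $\Pi(T)\ne0$. Then $P,Q\in U$ and $\Sigma$ is smooth at $T$. Thus $\Phi$ is a local biholomorphism onto $\Sigma$ at both tuples. Choose $F$ with a node at every $q_j$.

Fix $i$, and obtain $P_\varepsilon$ from $P$ by multiplying $p_i$ by $(1+\varepsilon)^{1/4}$. For small $\varepsilon$ there are tuples $Q_\varepsilon\to Q$ with

$$\Phi(Q_\varepsilon)=\Phi(P_\varepsilon)=T+\varepsilon p_i^{\otimes4}.$$

Rescaling a point does not change $L_4$. Comparing annihilators of tangent spaces of $\Sigma$ therefore gives

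$$L_4(Q_\varepsilon)=L_4(P_\varepsilon)=L_4(P)=L_4(Q)\ni F.$$

Since $\nabla^2F(q_j)$ has rank $d-1$, the only singular points of $F$ near $q_j$ lie on the line $\mathbb Cq_j$. Each entry of $Q_\varepsilon$ is thus a multiple of the corresponding entry of $Q$. It follows that

$$p_i^{\otimes4}=\sum_jc_jq_j^{\otimes4}$$

for some scalars $c_j$, not all zero.

Choose $j$ with $c_j\ne0$. The gradient map at $Q$ is onto, so a partial derivative of some quartic is a cubic $C$ with $C(q_j)=1$ and $C(q_l)=0$ for $l\ne j$. For any linear form $\ell$ vanishing at $p_i$, pairing the last display with $\ell C$ gives $\ell(q_j)=0$. Hence $q_j$ is proportional to $p_i$.

The $K$ tensors $p_i^{\otimes4}$ are linearly independent because $d\Phi_P$ is injective. The matching $i\mapsto j$ is therefore a bijection, and comparing coefficients in $\Phi(P)=\Phi(Q)$ shows that matched summands are equal. □

### C.3 Proof of Theorem 3.1

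*Proof.* **Part (i).** With $\kappa=\operatorname{krank}(W)$, the hypothesis says $K\le2\kappa-2$. Suppose $c$ has support $S$ of size $s\ge2$. Sylvester's rank inequality, applied to $W_S\operatorname{diag}(c_S)W_S^\top$, gives

$$\operatorname{rank}\sum_kc_kw_kw_k^\top\ \ge\ 2\min\{s,\kappa\}-s\ \ge\ 2.$$

So the matrices $w_kw_k^\top$ are linearly independent, and their multiples are the only rank-one matrices in their span $M$.

Flatten $\mathcal T$ to the matrix $\sum_k\lambda_k(w_k\otimes w_k)(w_k\otimes w_k)^\top$. Its column space is $M$, of dimension $K$. In any other decomposition with $K'\le K$ terms, the span of the $v_jv_j^\top$ contains $M$. Thus $K'=K$ and these matrices form a basis of $M$. After reordering, $v_k=\pm w_k$, and independence gives $\mu_k=\lambda_k$.

**Part (ii).** The hypothesis forces $d\ge2$, and the case $K=1$ is immediate. If $d\le3$ and $K\ge2$, then $K\le2d-2$. A generic dictionary has Kruskal rank $\min\{d,K\}$, so part (i) applies.

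Let $d\ge4$, and take $\Pi$ from Propositions 3.6 and 3.3. Then $\Pi(\sum_k\lambda_kw_k^{\otimes4})$ is a nonzero polynomial in $(\lambda,W)$, so it is nonzero at some real point with nonzero columns. Absorbing the column norms into the weights shows that it is not identically zero on the connected real-analytic manifold $\mathbb R^K\times(\mathbb S^{d-1})^K$. Its zero set there has measure zero.

Outside that set, put $p_k=\lambda_k^{1/4}w_k$, using any complex fourth roots. Given another decomposition, put $q_j=\mu_j^{1/4}v_j$ and pad with zeros to length $K$. Proposition 3.3 shows that the summands agree up to order. Hence $K'=K$ and, after reordering, $\mu_kv_k^{\otimes4}=\lambda_kw_k^{\otimes4}$. The vectors are real and of unit length, so $v_k=\pm w_k$ and $\mu_k=\lambda_k$. □
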